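# Flow Matching under Noisy Latent Structure: The Exact Risk of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Ji (2026) study Flow Matching for noisy $\beta$-Hölder images of a $d$-dimensional latent variable. They bound the velocity error of empirical risk minimization over spatially regular ReLU networks by $n^{-2\beta/(2\beta+d)}$, up to logarithms. We determine this error up to constant factors, at every target and for every global minimizer. Consider networks with $S$ nonzero parameters and depth $L$, in a range that includes their tuning when the ambient dimension $D\ge2$ exceeds $d/\beta$. With fixed noise and $M$ auxiliary draws per observation, the error has order
$$
\frac{K^{1-1/D}\sqrt{\log n}}{n}+\frac{K}{nM},\qquad K=SL\log n .
$$
For their exactly integrated loss, the exponent therefore improves to $(2\beta+d/D)/(2\beta+d)$ and no further. With one draw per observation, their exponent is exact. For the integrated loss we also treat slowly vanishing noise and prove a Wasserstein lower bound along the learned flow.

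## 1 Introduction

Flow Matching (FM) fits a velocity field by least squares and samples by solving the associated ODE (Lipman et al., 2023). Statistical analyses of FM and of diffusion models usually bound the risk of an empirical risk minimizer (ERM) by an approximation error plus the network capacity divided by the sample size (Oko et al., 2023; Fukumizu et al., 2025). Such a bound does not say whether the estimator actually pays the capacity term.

Following Yakovlev and Puchkin (2025), Hao and Ji (2026) consider the model
$$
X_1=g^*(U)+\sigma\xi,\qquad U\sim\operatorname{Unif}([0,1]^d),\qquad \xi\sim\mathcal N(0,I_D),
$$
where $g^*$ is $\beta$-Hölder with values in the unit ball. Their networks have about $n^{d/(2\beta+d)}$ parameters. They obtain the rate $n^{-2\beta/(2\beta+d)}$ for the velocity and $n^{-\beta/(2\beta+d)}$ in $W_2$. Lower bounds, finite auxiliary sampling and vanishing noise are left open.

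Their estimator might be expected to do much better than these bounds. The true velocity is analytic, the learned field is Lipschitz in space, and exact integration over the Gaussian source smooths every observation. We show that the total improvement is a factor $n^{-d/(D(2\beta+d))}$, up to logarithms. The resulting rate is the same for a single Gaussian as for a mixture with no latent structure. Thus $d$ and $\beta$ enter the exponent only through the chosen network size.

### 1.1 Main Contributions

- **Exact velocity risk.** Theorem 4.2 gives upper and lower bounds with no logarithmic gap, for every target and every minimizer. For the integrated loss, the risk is sublinear in the network capacity.
- **Auxiliary sampling and vanishing noise.** At fixed noise, order $K^{1/D}/\sqrt{\log n}$ draws per observation are necessary and sufficient to match exact integration. For the integrated loss and $\sigma=n^{-o(1)}$, the order of the risk depends on the target only through the volume of a tube around the image of $g^*$.
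- **Wasserstein lower bound.** Theorem 5.1 shows that the uniform-in-time Wasserstein exponent $\beta/(2\beta+d)$ cannot be raised by any amount independent of $D$.

### 1.2 Other Related Work

**Lower bounds for least squares.** Chatterjee (2014) and Kur and Rakhlin (2021) bound the error of least squares from below at individual targets, for convex classes. We use the same principle: a minimizer is far from the truth if nearby functions fit the noise less well than some distant function does. Our class is not convex. Its capacity is computed with the sign-pattern and bit-extraction methods of Bartlett et al. (1998, 2019).

**Overfitting in generative models.** George et al. (2026) derive precise learning curves for random-feature score models with one or infinitely many noise draws. They consider Gaussian data, a fixed time and a proportional high-dimensional limit. Farghly et al. (2026) give obstructions to benign overfitting, and Zhou and Liu (2025) give FM upper bounds with finite auxiliary sampling. Here all layers are optimized and one network serves all times.

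Our lower bounds concern the estimator and are not minimax bounds. In fixed dimension and at fixed noise, Gaussian mixture densities can be estimated at nearly parametric rates (see Kim and Guntuboyina, 2022).

## 2 Problem Setup and Preliminaries

### 2.1 Notation and conventions

The dimension $D\ge2$ and a number $\eta>0$ are fixed, and all claims are for sufficiently large $n$. Constants $c,C>0$, including those in $\asymp$, depend only on $(D,\eta)$. When $M<\infty$, and in Section 5 and Appendix D, the target is fixed and constants may also depend on $\sigma$. We write $s=1-t$ throughout, and $\varphi_s$ is the density of $\mathcal N(0,s^2I_D)$.

### 2.2 Noisy latent Flow Matching

**Target model and interpolation.** Let $X_1=G+\sigma\xi$, where $0<\sigma<1$ and $G$ is independent of $\xi$, with a law $\mu$ on the closed unit ball.

**Assumption 2.1 (Target).** The pair $(\mu,\sigma)$ may depend on $n$, provided that $\sigma\ge n^{-o(1)}$ and $\inf_{y\in\operatorname{supp}\mu}\mu(\mathcal B(y,\sigma))\ge n^{-o(1)}$.

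By compactness, every fixed pair qualifies. So does $G=g^*(U)$ for a fixed Hölder map and any $\sigma=n^{-o(1)}$.

Let $X_0\sim\mathcal N(0,I_D)$ be independent of $(G,\xi)$. The interpolant $X_t=tX_1+sX_0$ has law $\pi_t$ and density $p_t$. Put
$$
q_t=s^2+\sigma^2t^2,\qquad a_t=\frac{t\sigma^2-s}{q_t},\qquad b_t=\frac{s}{q_t},\qquad m_t(x)=\mathbb E[G\mid X_t=x].
$$
The population velocity is $v^*(x,t)=a_tx+b_tm_t(x)$. For a triple $(x_1,x_0,t)$, write $x_t=tx_1+sx_0$ and define the residual $\varrho=x_1-x_0-v^*(x_t,t)$.

**Lemma 2.2 (Representations of the residual).** For $0<t<1$,
$$
\varrho=b_t\bigl(x_1-m_t(x_t)\bigr)-\frac{\sigma^2t}{q_t}x_0
=\frac st\,\nabla_x\log\frac{\varphi_s(x-tx_1)}{p_t(x)}\Big|_{x=x_t}. \tag{1}
$$
At $(X_1,X_0,t)$, there is a standard Gaussian $\xi'$ independent of $(G,X_t)$ such that
$$
\varrho=b_t\bigl(G-m_t(X_t)\bigr)+\sigma q_t^{-1/2}\xi'. \tag{2}
$$

The proof is in Appendix A.

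**Empirical objective.** Let $P$ be the law of $(X_1,X_0,t)$ with $t$ independent and uniform. We observe $n$ independent copies of $X_1$ and attach $M$ independent draws of $(X_0,t)$ to each. The empirical measure of these triples is $P_{n,M}$, and $M$ may depend on $n$. The case $M=\infty$, written $P_n$, means exact integration over $(X_0,t)$. This is the case studied by Hao and Ji.

For a field $v$, write $w=v-v^*$, evaluated at $(x_t,t)$. Its excess loss and excess risk are
$$
\Delta_v=\|w\|^2-2\langle w,\varrho\rangle,\qquad 
\mathcal E(v)=P\Delta_v=\int_0^1\|w(\cdot,t)\|_{L^2(\pi_t)}^2\,dt .
$$

### 2.3 Neural network class

We use the class $\mathcal V$ of Hao and Ji. Its elements are
$$
v(x,t)=a_tx+b_t\operatorname{clip}_2(f(x,t)),
$$
where $\operatorname{clip}_2$ projects onto $\mathcal B(0,2)$. The ReLU network $f$ has depth $L$, width at most $W$, and at most $S$ nonzero parameters, each of magnitude at most $B$. For a fixed $C_0\ge2$ and every $t$, the field must satisfy
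$$
\operatorname{Lip}_x v(\cdot,t)\le\gamma_x(t):=C_0\bigl[|a_t|+b_t(1+\sigma^{-1}+t/q_t)\bigr].
$$
An ERM $\widehat v$ minimizes $P_{n,M}\|x_1-x_0-v(x_t,t)\|^2$, equivalently $P_{n,M}\Delta_v$, over $\mathcal V$. Minimizers exist by compactness.

**Assumption 2.3 (Architecture).**
$$
n^\eta\le S\le n^{D/(D+2)-\eta},\qquad \log^2n\le L\le n^{o(1)},\qquad W\ge S,\qquad B\ge n .
$$

Let $V$ be the volume of the tube $\{x:\operatorname{dist}(x,\operatorname{supp}\mu)\le\sigma\sqrt{\log n}\}$. Define
$$
K=SL\log n,\qquad \tau=(V/K)^{1/D},\qquad r_M=\frac Kn\Bigl(\tau+\frac1M\Bigr). \tag{3}
$$
Assumptions 2.1 and 2.3 are in force from now on.

## 3 Neural Approximation of the Sampling Noise

We first construct a member of $\mathcal V$ whose training loss is substantially below that of $v^*$.

**Theorem 3.1 (Attainable overfitting).** There is a constant $c_*>0$ such that, with probability tending to one,
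$$
\min_{v\in\mathcal V}P_{n,M}\Delta_v\le-c_*r_M .
$$

The proof is in Appendix B.

**Proof sketch.** At time $1-s$, integration over the source blurs each observation at scale $s$. The tube contains about $V/s^D$ cells of that size, each with its own sampling fluctuation. A small bump of the right sign on one cell lowers the loss by order $1/n$ per unit time.

A network can store order $K$ signs. We therefore take $s\asymp\tau$ and a time window of length comparable to $\tau$, which gains $K\tau/n$. When $M$ is finite, the signs can instead be assigned to $K$ time intervals, which gains $K/(nM)$. Approximating $v^*$ itself uses a negligible share of the parameters.

## 4 Generalization

### 4.1 Error Decomposition

On the event of Theorem 3.1, every ERM satisfies
$$
\mathcal E(\widehat v)+c_*r_M\le(P-P_{n,M})\Delta_{\widehat v}. \tag{4}
$$
Both sides of the main theorem follow from one bound on the right-hand side.

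**Proposition 4.1 (Localized deviation).** There is a function $\Lambda:(0,\infty)\to(0,\infty)$, independent of $n$ and with $\Lambda(0+)=0$, such that the following holds. For each fixed $\theta>0$ and all large $n$,
$$
\Xi_\theta:=\sup_{v\in\mathcal V}\bigl[\,|(P_{n,M}-P)\Delta_v|-\Lambda(\theta)\mathcal E(v)\bigr]_+
\quad\text{satisfies}\quad \mathbb E\,\Xi_\theta\le \frac{Cr_M}{\theta}.
$$
The constant $C$ does not depend on $\theta$.

The proof is in Appendix C. No logarithm can be lost here. For finite $M$, a network can fit individual draws by thin spikes in time, at almost no population cost. Taking $\theta$ large shows that such spikes gain less than the field of Theorem 3.1.

### 4.2 Exact Order of the Risk

**Theorem 4.2 (Exact velocity risk).** For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all large $n$, with probability at least $1-\delta$ every ERM satisfies
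$$
C_\delta^{-1}r_M\le\mathcal E(\widehat v)\le C_\delta\, r_M,
\qquad r_M=\frac{V^{1/D}K^{1-1/D}}{n}+\frac{K}{nM}.
$$

*Proof.* By (4),
$$
\mathcal E(\widehat v)+c_*r_M\le\Lambda(\theta)\mathcal E(\widehat v)+\Xi_\theta .
$$
First choose $\theta$ with $\Lambda(\theta)\le1/2$. Then $\mathcal E(\widehat v)\le2\Xi_\theta$, and Markov's inequality gives the upper bound with failure probability $\delta/3$. Next choose $\theta$ so large that $\Xi_\theta\le c_*r_M/2$ with probability at least $1-\delta/3$. On that event, $\mathcal E(\widehat v)\ge c_*r_M/(2\Lambda(\theta))$. ∎

The same proof covers approximate minimizers with optimization error at most $c_*r_M/4$.

**Corollary 4.3 (The tuning of Hao and Ji).** Fix the target and let $D>d/\beta$. Choose the architecture at the sizes in their Theorem 3.1, with $a=c_{\rm arch}>2$:
$$
L\asymp\log B\asymp(\log n)^a,\qquad W=S\asymp n^{d/(2\beta+d)}(\log n)^a .
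$$
Then, in the sense of Theorem 4.2, $\mathcal E(\widehat v)$ has exact order
$$
n^{-\frac{2\beta+d/D}{2\beta+d}}(\log n)^{\frac12+(2a+1)(1-\frac1D)}
+\frac1M\,n^{-\frac{2\beta}{2\beta+d}}(\log n)^{2a+1}.
$$

*Proof.* The condition $D>d/\beta$ is equivalent to $d/(2\beta+d)<D/(D+2)$, so Assumption 2.3 holds for small $\eta$. For fixed $\sigma$, $V^{1/D}\asymp\sigma\sqrt{\log n}$. ∎

**Auxiliary sampling.** By (3), finite sampling matches exact integration if and only if $M\gtrsim1/\tau$. Below this threshold, the risk is inversely proportional to $M$.

**Latent geometry.** Let $M=\infty$. Suppose that the image of $g^*$ has $\epsilon$-covering numbers of order $\epsilon^{-d_0}$ and that $\sigma\sqrt{\log n}\le1$. The risk then has order
$$
(\sigma\sqrt{\log n})^{1-d_0/D}\,K^{1-1/D}/n .
$$
When $\sigma\sqrt{\log n}\ge1$, the tube has volume comparable to a ball of that radius, and $d_0$ does not affect the order of the risk.

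## 5 Distributional Convergence of the Learned Flow

Let $\widehat\pi_t$ be the law of $\widehat Z_t$, where $\partial_t\widehat Z_t=\widehat v(\widehat Z_t,t)$ and $\widehat Z_0\sim\pi_0$. The Grönwall argument of Hao and Ji controls $W_2(\widehat\pi_t,\pi_t)$ uniformly in $t$. We bound this quantity from both sides.

**Theorem 5.1 (Wasserstein error along the flow).** Fix the target and let $M=\infty$. For every $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$ every ERM satisfies
$$
e^{-C\sqrt{\log n}}\,\frac{K^{1-2/D}}{n}\le\sup_{t\in[0,1]}W_2^2(\widehat\pi_t,\pi_t)\le C_\delta\frac{K^{1-1/D}\sqrt{\log n}}{n}.
$$

Under the tuning of Corollary 4.3, the exponent of $\sup_tW_2$ therefore lies between
$$
\frac{\beta+d/(2D)}{2\beta+d}\qquad\text{and}\qquad\frac{\beta+d/D}{2\beta+d}.
$$

**Proof sketch.** A velocity error need not change the marginals, since its flux could be divergence free. By (1), however, the noise in the integrated loss is a gradient field. Every ERM correlates with this gradient, and the continuity equation turns the correlation into a displacement of mass. Appendix D gives the details.

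## 6 Discussion and Conclusion

The velocity exponent of Hao and Ji is the best exponent independent of $D$ that holds for their estimator. In each dimension $D>d/\beta$, exact integration improves it by precisely $d/(D(2\beta+d))$. At fixed noise the error comes from fitting sampling fluctuations, and smaller networks within Assumption 2.3 do better at every target.

Several questions remain. Theorem 5.1 leaves a factor of about $K^{1/D}$ between its bounds, and it gives no lower bound at the single time $t=1$. We do not treat growing $D$, or sizes beyond $n^{D/(D+2)}$, where the fitted bumps reach the clipping radius. The results concern global and near-global minimizers, so they do not cover early-stopped training.

## Appendix A. Population Identities and Structural Properties

*Proof of Lemma 2.2.* The first identity in (1) follows from $1-ta_t=b_t$ and $1+sa_t=\sigma^2t/q_t$. Since $\nabla\log p_t=(tm_t-x)/q_t$, we have $v^*=x/t+(s/t)\nabla\log p_t$. Together with $x_1-x_0=(x_t-x_0)/t$, this gives the second identity.

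For (2), take $\xi'=(s\xi-t\sigma X_0)/\sqrt{q_t}$. It is independent of $G$ and of $sX_0+t\sigma\xi$. Direct substitution gives $X_1-X_0=a_tX_t+b_tG+\sigma q_t^{-1/2}\xi'$. ∎

We will use the following consequences of (2) and $q_t\ge\sigma^2/2$:
$$
\|w\|\le3b_t\ \ (v\in\mathcal V),\qquad b_t\le\min\{2/\sigma,\,2s/\sigma^2\},\qquad \|\varrho\|\le2b_t+2\|\xi'\|. \tag{5}
$$
Also, $\nabla m_t=(t/q_t)\operatorname{Cov}(G\mid X_t=x)$ has norm at most $t/q_t$. Since $|\log V|=o(\log n)$, Assumption 2.3 gives
$$
\tau\le n^{-c},\qquad n\tau^{D+2}\ge n^\eta,\qquad nr_\infty\ge n^{\eta/3}. \tag{6}
$$
Multiplying the radius of a tube by a constant changes its volume by at most a constant factor. Indeed, the volume at radius $u$ is comparable to $u^D$ times the $u$-covering number of the underlying set.

**Truncation.** Put $R=4\sqrt{\log n}$ and
$$
\Omega=\{\operatorname{dist}(x_1,\operatorname{supp}\mu)\le\sigma R,\ \|x_0\|\le R\}.
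$$
Then $P(\Omega^c)\le n^{-7}$. By (5) and Cauchy–Schwarz,
$$
P\Bigl[\mathbf 1_{\Omega^c}\sup_{v\in\mathcal V}(1+\|w\|)^2(1+\|\varrho\|)\Bigr]\le n^{-3}. \tag{7}
$$
On $\Omega$ we have $\|x_t\|\le2R$ and $\|\varrho\|\le CR/\sigma$. Moreover, $x_t$ lies in the $(t\sigma+s)R$-neighborhood $T_t$ of $t\operatorname{supp}\mu$. This set has volume at most $CR^D$, and at most $CV$ when $s\le\sigma^2/2$.

## Appendix B. Proofs for Neural Approximation

### B.1 Proof of Theorem 3.1

The proof uses Lemmas B.1–B.3 below and one moment inequality. Suppose that $Y_1,\dots,Y_N$ are independent and centered, with $\mathbb EY_i^2\ge cp$, $\mathbb EY_i^4\le Cp$ and $Np\ge1$. Their sum $Y$ satisfies $\mathbb EY^4\le C'(\mathbb EY^2)^2$. Hölder's inequality then gives
$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge c'\sqrt{Np}. \tag{8}
$$
In any dimension, write $\psi(z)=(1-4\|z\|_\infty)_+$.

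**Step 1: Admissible perturbations.** Let $v_0=a_tx+b_tf_0$ be the field of Lemma B.1. Let $F$ be a scalar network of depth at most $2L/3$, with at most $S/2$ nonzero parameters, each of magnitude at most $n$. Suppose that
$$
|F|\le1/2,\qquad b_t\operatorname{Lip}_xF(\cdot,t)\le1\quad\text{for all }t. \tag{9}
$$
Then $v_0+b_tFe_1\in\mathcal V$. Indeed, clipping is inactive, $\operatorname{Lip}_xv_0\le\gamma_x/2$, and $1=ta_t+b_t\le\gamma_x/2$. Adding the networks and padding the depth costs $o(S)$ parameters.

**Step 2: Cells near the endpoint.** Put $\ell=\sigma^2/R$. Let $\mathcal C$ be a maximal $\ell$-separated set, in the maximum norm, in the tube of radius $\sigma\sqrt{(\eta/2)\log n}$. Then $|\mathcal C|\asymp V/\ell^D\le n^{o(1)}$. Assumption 2.1 gives
$$
p_1(y)\ge n^{-\eta/4-o(1)}\ge n^{-\eta/2}\qquad(y\in\mathcal C).
$$

Let $h=A\tau$, where $A\ge1$ is a constant, and let $J$ be the largest power of two with $Jh\le\ell/4$. For $y\in\mathcal C$ and $j\in\{0,\dots,J-1\}^D$, define
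$$
\psi_{y,j}(x,t)=\psi\Bigl(\frac{x-ty}{h}-j,\ \frac sh-1\Bigr).
$$
These functions have disjoint supports, and their number is $|\mathcal C|J^D\asymp K/A^D$. Fix $A$ so large that Lemma B.2 applies, for each $y$, with $S'=S/(4|\mathcal C|)$.

On $\{\|x\|\le2R\}$ we have $\|\nabla\log p_t\|\le C/\ell$ and $|\partial_t\log p_t|\le n^{o(1)}$. Hence
$$
p_t(x)\asymp p_1(y)\qquad\text{if }\|x-y\|_\infty\le\ell\text{ and }s\le2h. \tag{10}
$$
This region contains the support of $\psi_{y,j}$, and on it $q_t/\sigma^2\to1$ uniformly. Put $\mathsf p_y=h^Dp_1(y)$. By (6), $n\mathsf p_y\ge n^{\eta/2}\tau^{-2}$. For amplitudes $\alpha_y$ to be chosen, set
$$
u_{y,j}=\alpha_y\frac{\sigma^2b_t}{h}\psi_{y,j}.
$$
Then $u_{y,j}\asymp\alpha_y\psi_{y,j}$, so $Pu_{y,j}^2\asymp\alpha_y^2h\,\mathsf p_y$.

**Step 3: The fluctuation in one cell.** Let $\varrho_1$ be the first coordinate of $\varrho$, and define
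$$
Y(x_1)=\frac1{\alpha_yh}\int_0^1\mathbb E_{X_0}[u_{y,j}\varrho_1]\,dt .
$$
By (2), $\mathbb EY(X_1)=0$. The time window has length $h/2$, so Jensen's inequality, (5) and (10) give $\mathbb EY^4\le C\mathsf p_y$.

Now let $x_1=y+h(j+\omega)$ with $\omega\in[1,2]^D$. Within the time window, the spatial argument of the bump is
$$
\omega+\frac shX_0-s(j+\omega)=\omega+\frac shX_0+o(1).
$$
Where the bump is nonzero, the first coordinate of $X_0$ is therefore at most $-1/2$. Since $b_t(\|x_1\|+1)\to0$ and $\sigma^2t/q_t\to1$, (1) gives $\varrho_1\ge1/4$ there. When $|s/h-1|\le1/8$, the bump is at least $1/2$ with probability at least $c$. Thus $Y(x_1)\ge c$ on a set of $\pi_1$-measure comparable to $\mathsf p_y$, and $\mathbb EY^2\ge c\mathsf p_y$.

Conditional Jensen's inequality and (8) give, for every $M$,
$$
\mathbb E|P_{n,M}(u_{y,j}\varrho_1)|\ge\mathbb E|P_n(u_{y,j}\varrho_1)|\ge c\,\alpha_yh\sqrt{\mathsf p_y/n}.
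$$
Choose $\alpha_y=c_1(n\mathsf p_y)^{-1/2}$ with $c_1$ small. The last expression is then at least $Pu_{y,j}^2$, and $\sum_{y,j} Pu_{y,j}^2\asymp K\tau/n=r_\infty$.

Since $\alpha_y\le n^{-\eta/4}\tau$, every signed sum $F=\sum\pm\alpha_y\sigma^2h^{-1}\psi_{y,j}$ satisfies (9). It meets the size limits of Step 1 by Lemma B.2. Lemma B.3 now gives a field in $\mathcal V$ with empirical excess loss at most $-cr_\infty$. This finishes the proof if $1/M\le\tau$.

**Step 4: Time intervals.** Suppose that $1/M>\tau$, so that $\sigma$ is fixed. Choose a power of two $J\asymp K$ allowed by Lemma B.2 with $S'=S/4$. Set
$$
u_j=\alpha\, b_t\,\psi(4Jt-J-\tfrac12-j),\qquad 0\le j<J .
$$
The supports are disjoint and lie in $1/4\le t\le1/2$, and $Pu_j^2\asymp\alpha^2/J$.

Let $\zeta_j=P_{n,M}(u_j\varrho_1)$. Form $\zeta_j'$ from the same observations and times, with fresh Gaussian draws. By (1), each difference $\varrho_1-\varrho_1'$ is a Gaussian of variance comparable to one plus a bounded term. Given the observations, $nM(\zeta_j-\zeta_j')/\alpha$ is therefore a sum of $nM$ independent symmetric variables, with second moments at least $c/J$ and fourth moments at most $C/J$. Since $J\le n$, (8) yields
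$$
\mathbb E|\zeta_j|\ge\tfrac12\mathbb E|\zeta_j-\zeta_j'|\ge c\,\alpha(nMJ)^{-1/2}.
$$
Take $\alpha=c_2\sqrt{J/(nM)}$ with $c_2$ small. Then $\mathbb E|\zeta_j|\ge Pu_j^2$ and $\sum_jPu_j^2\asymp K/(nM)\ge r_M/2$. Condition (9) holds because $\alpha\to0$ and the perturbation does not depend on $x$. Lemma B.3 completes the proof. ∎

### B.2 Auxiliary lemmas

**Lemma B.1 (Approximation of the population velocity).** There is a network $f_0$ of depth $o(\log^2n)$, with $n^{o(1)}$ nonzero parameters of bounded magnitude, such that
$$
\|f_0\|\le3/2,\qquad \operatorname{Lip}_xf_0(\cdot,t)\le1+t/q_t,\qquad \mathcal E(v_0)\le n^{-4},
$$
where $v_0=a_tx+b_tf_0$.

*Proof.* We follow the polynomial approach of Opschoor et al. (2022). The posterior weight of $G=y$ is proportional to $\exp\{(t\,x^\top y-t^2\|y\|^2/2)/q_t\}$. Within complex distance $c\sigma^4/R$ of the box $\mathcal Q=[-2R,2R]^D\times[0,1]$, this exponent has imaginary part in $[-1,1]$. Each coordinate of $m_t(x)$ is thus holomorphic there and bounded by $1/\cos1$.

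Its tensor Chebyshev coefficients on $\mathcal Q$ are consequently at most $C\exp(-c\sigma^4|\mathbf j|/R^2)$. Since $\|T_j'\|_\infty\le j^2$, truncation at some degree $k=n^{o(1)}$ has error at most $n^{-3}$ in $C^1(\mathcal Q)$.

Evaluate the Chebyshev polynomials by $T_{i+j}=2T_iT_j-T_{|i-j|}$ with $|i-j|\le1$, and then multiply across coordinates. This uses $O(\log k)$ levels and at most $k^C$ products. There is a ReLU network $\Pi$ of depth and size $O(\log n)$, with bounded weights, such that $\Pi(a,b)-ab$ has supremum and Lipschitz constant at most $n^{-4}$ on $[-2,2]^2$ (Schwab and Zech, 2019; see also the multiplication lemma in Appendix B of Hao and Ji). Replace each product by $\Pi$.

Let $e_l$ and $e_l'$ bound the supremum and the Lipschitz constant of the errors at level $l$. The exact gates are bounded by one and are $Ck^2$-Lipschitz. Hence
$$
e_{l+1}\le C(e_l+n^{-4}),\qquad e'_{l+1}\le Ce_l'+Ck^2(e_l+n^{-4}).
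$$
After summing the terms of the polynomial, both errors are at most $k^Cn^{-4}\le n^{-3}$. Finally, clamp each coordinate of the input $x$ to $[-2R,2R]$. The three claims follow from $\|m_t\|\le1$, $\operatorname{Lip}m_t\le t/q_t$, (5) and $P(\Omega^c)\le n^{-7}$. The depth is $O(\log k\log n)$. ∎

**Lemma B.2 (Signed bump arrays).** Let $n^{\eta/2}\le S'\le S$ and $p\le D+1$. Let $\mathcal J=\prod_{i\le p}\{0,\dots,J_i-1\}$, where each $J_i$ is a power of two and $|\mathcal J|\le cS'L\log n$. For any signs $\epsilon_j$, the function $\sum_{j\in\mathcal J}\epsilon_j\psi(z-j)$ is exactly a ReLU network of depth at most $L/2$. It has at most $S'$ nonzero parameters, each of magnitude at most $CK$.

*Proof.* We adapt the block bit extraction of Bartlett et al. (2019).

*The unsigned array.* For even $J$, the distance from $z$ to $\{0,\dots,J-1\}$ equals the distance from $|z-(J-1)/2|-1/2$ to $\{0,\dots,J/2-1\}$. Iterating in each coordinate computes $\Psi(z)=\sum_j\psi(z-j)$ with $O(\log n)$ layers of bounded width.

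*The address.* Suppose that $|z_i-j_i|\le1/4$ and $j_i<2^{k+1}$. Clamping $2(z_i-2^k)+3/2$ to $[0,1]$ gives the leading binary digit of $j_i$. Subtracting its contribution and repeating gives all digits of $j$.

Choose powers of two $N_1\asymp S'$, $N_2\asymp L$ and $N_3\asymp\log n$, with $Q:=2^{N_3}\le n^{\eta/4}$. For small $c$ we have $|\mathcal J|\le N_1N_2N_3$. Regroup the digits into three integers $0\le i_l<N_l$.

*The lookup.* Store $(1+\epsilon_j)/2$ as bit $i_3$ of an integer $d_{i_1,i_2}\in\{0,\dots,Q-1\}$. Put
$$
y_{i_1}=\sum_{k<N_2}d_{i_1,k}(2Q)^{-k-1}.
$$
Piecewise linear interpolation computes $i_1\mapsto y_{i_1}$ with $O(N_1)$ parameters. Since $2Qy_{i_1}\in[d_{i_1,0},d_{i_1,0}+1/2]$, a piecewise linear function with $O(Q)$ knots reads $d_{i_1,0}$. Subtract it and repeat, accumulating
$$
\sum_{k<N_2}\bigl(d_{i_1,k}-Q|k-i_2|\bigr)_+=d_{i_1,i_2}.
$$
A final interpolant with $QN_3$ knots maps $d_{i_1,i_2}+Qi_3$ to the stored bit. Clamp its output to $[0,1]$ and call the result $F$.

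The function $2\min\{\Psi,F\}-\Psi$ equals $\epsilon_j\Psi$ on the support of bump $j$, and it vanishes wherever $\Psi=0$. It is therefore the required function everywhere. The depth is $O(N_2+\log n)$ and the size is $O(N_1)+n^{\eta/4+o(1)}$. Small implied constants in $N_1$ and $N_2$ give the stated limits. ∎

**Lemma B.3 (Choice of signs).** Let $u_j(x,t)$ be finitely many deterministic functions, bounded by one, with disjoint supports contained in $\{b_t\le2\}$. Put $\zeta_j=P_{n,M}(u_j\varrho_1)$ and $\mathcal U=\sum_jPu_j^2$. Suppose that $\mathbb E|\zeta_j|\ge Pu_j^2$ for all $j$ and that $n\mathcal U\to\infty$. Then $u=\sum_j\operatorname{sign}(\zeta_j)u_j$, with $\operatorname{sign}0=1$, satisfies
$$
P_{n,M}\Delta_{v_0+ue_1}\le-\mathcal U/2
$$
with probability tending to one.

*Proof.* We have $P_{n,M}\Delta_{v^*+ue_1}=P_{n,M}u^2-2\sum_j|\zeta_j|$, and $|u|$ does not depend on the signs. The sample consists of $n$ independent blocks, one for each observation. The first term has mean $\mathcal U$ and variance at most $\mathcal U/n$.

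The sum $\sum_j|\zeta_j|$ has mean at least $\mathcal U$. Replacing one block changes it by at most $(A+A')/n$, where $A$ and $A'$ are the old and new block averages of $|u\varrho_1|$. By Jensen's inequality and (5), $\mathbb EA^2\le C\mathcal U$. The Efron–Stein inequality bounds the variance of the sum by $C\mathcal U/n$.

Chebyshev's inequality now gives $P_{n,M}\Delta_{v^*+ue_1}\le-\mathcal U+o_P(\mathcal U)$. Replacing $v^*$ by $v_0$ causes an expected absolute change of at most $n^{o(1)}\mathcal E(v_0)^{1/2}=o(1/n)$. ∎

## Appendix C. Proofs for Generalization

### C.1 Proof of Proposition 4.1

We use Lemmas C.1 and C.2 below. Put $\phi_\theta(y)=\frac\theta2y^2e^{\theta|y|}$, so that $e^{\theta y}\le1+\theta y+\theta\phi_\theta(y)$. Let $\widehat Q$ be the empirical measure of $N$ independent variables, and let $Q$ be the average of their laws. Then
$$
\mathbb E\exp\bigl\{\theta N[\pm(\widehat Q-Q)g-Q\phi_\theta(g)]\bigr\}\le1 .
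$$
For a finite class $\mathcal G$ of bounded functions, Jensen's inequality therefore gives
$$
\mathbb E\max_{g\in\mathcal G}\bigl[|(\widehat Q-Q)g|-Q\phi_\theta(g)\bigr]_+\le\frac{\log(2|\mathcal G|+1)}{\theta N}. \tag{11}
$$
By (6), errors of size $n^{-1+o(1)}$ are $o(r_\infty)$. By (7), we may replace $\Delta_v$ with $\bar\Delta_v=\Delta_v\mathbf 1_\Omega$.

**Step 1: Exact integration.** Apply Lemma C.2 to $\|w\|^2$ with $H=\mathbf 1_\Omega$, and to each coordinate $w_l$ with $H=\varrho_l\mathbf 1_\Omega/2$. The moment condition holds by (2). Summing gives
$$
\mathbb E\sup_v\bigl[|(P_n-P)\bar\Delta_v|-\theta\mathcal E(v)\bigr]_+\le Cr_\infty/\theta. \tag{12}
$$
This proves the case $M=\infty$. In the remaining steps, $\sigma$ is fixed.

**Step 2: Many auxiliary draws.** By (5), $\phi_\theta(\bar\Delta_v)\le\theta A_\theta\|w\|^2H_\theta$, where
$$
A_\theta H_\theta=C(1+\|\varrho\|)^2e^{C\theta(1+\|\varrho\|)}\mathbf 1_\Omega .
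$$
Again by (5), we can choose $A_\theta$ finite, nondecreasing in $\theta$ and independent of $n$, so that $\mathbb E[H_\theta^2\mid X_t]\le1$ for every $t$. For fixed $\theta$, $H_\theta\le e^{O(R)}=n^{o(1)}$.

Let $F_v$ be either $\bar\Delta_v$ or $\|w\|^2H_\theta$, and let $M'\ge n^3$. Given the observations, the $nM'$ triples are independent with average law $P_n$. Symmetrization, Lemma C.1 and the maximal inequality for finitely many Rademacher sums give
$$
\mathbb E\sup_v|(P_{n,M'}-P_n)F_v|\le n^{o(1)}\Bigl(\sqrt{\frac{SL\log(nM')}{nM'}}+n^{-2}\Bigr)=o(1/n). \tag{13}
$$
Together with (12), this proves the case $M\ge n^3$.

**Step 3: Few auxiliary draws.** Let $M<n^3$ and $M'=Mn^3$. Generate a pool of $M'$ draws for each observation, split it into $M$ equal groups, and select one draw uniformly from each group. The selected triples have the law of the training sample. Given the pool, they are independent with average law $P_{n,M'}$.

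Lemma C.1 supplies a net on the pool with logarithmic size at most $CK$. Apply (11) conditionally on the pool, and use (13) to replace $P_{n,M'}$ by $P_n$. We obtain
$$
\mathbb E\sup_v\bigl[|(P_{n,M}-P_n)\bar\Delta_v|-\theta A_\theta P_n(\|w\|^2H_\theta)\bigr]_+\le\frac{CK}{\theta nM}+o(1/n).
$$
We have $P(\|w\|^2H_\theta)\le\mathcal E(v)$. Lemma C.2 with $\lambda=\theta^2A_\theta$ therefore bounds $P_n(\|w\|^2H_\theta)$ by $(1+\theta^2A_\theta)\mathcal E(v)$ plus a remainder. This remainder is uniform in $v$ and has mean at most $Cr_\infty/(\theta^2A_\theta)$. Adding (12) proves the proposition with
$$
\Lambda(\theta)=\theta+\theta A_\theta(1+\theta^2A_\theta).\qquad ∎
$$

### C.2 Finite reduction and smoothing

**Lemma C.1 (Entropy on a finite set).** For every finite $\mathcal X\subset\mathbb R^D\times[0,1]$, there is a subset of $\mathcal V$ that approximates every $v\in\mathcal V$ within $n^{-2}$ on $\mathcal X$ and has logarithmic cardinality at most $CSL\log(n|\mathcal X|)$.

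*Proof.* After deleting neurons with no nonzero incoming parameter, each hidden layer has at most $S$ neurons. There are thus at most $(CLS^2)^S$ choices for the positions of the nonzero parameters. Fix one.

We use Warren's bound, as stated in Bartlett et al. (2019): $p\ge S$ polynomials of degree at most $k$ in $S$ variables have at most $2(2epk/S)^S$ positivity patterns. Applied layer by layer, it splits the parameter space into at most $(CL|\mathcal X|)^{SL}$ sets. On each set, every output $f_l$ at every point of $\mathcal X$ is a polynomial of degree at most $L$ in the parameters.

Refine each set by the positivity patterns, over $\mathcal X$, of
$$
f_l,\qquad \|f\|^2-4,\qquad f_l^2-y^2,\qquad 4f_l^2-y^2\|f\|^2,\qquad y\in n^{-3}\mathbb Z\cap[0,2].
$$
This multiplies the count by at most $(n|\mathcal X|)^{CS}$. The patterns determine each coordinate of $\operatorname{clip}_2f$ within $n^{-3}$. Since $b_t\le n^{o(1)}$, it suffices to keep one member of $\mathcal V$ from every set that contains one. ∎

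**Lemma C.2 (Fluctuation of the integrated loss).** Let $H(x_1,x_0,t)$ vanish outside $\Omega\cap\{s\in I\}$, where $I\subset[0,1]$ is measurable. Suppose that $|H|\le n^{o(1)}$ and that $\mathbb E[H^2\mid X_t]\le1$ whenever $s\le\sigma^2/2$. Let $g_v$ be either a fixed coordinate of $w$ or $\|w\|^2$. For each fixed $\lambda>0$,
$$
\mathbb E\sup_{v\in\mathcal V}\bigl[|(P_n-P)(g_vH)|-\lambda\mathcal E(v)\bigr]_+
\le\frac{CK}{\lambda n}\int_I\min\{1,(\tau/s)^D\}\,ds+n^{-1+o(1)} .
$$
In particular, the right-hand side is at most $Cr_\infty/\lambda$ for large $n$.

*Proof.* Let $\nu_t(v)$ be the integrand of $(P_n-P)(g_vH)$ at time $t$, and put $e_t(v)=\|w(\cdot,t)\|_{L^2(\pi_t)}^2$. We bound $\mathbb E\sup_v[|\nu_t(v)|-\lambda e_t(v)]_+$ and then integrate over $I$. By (5), $|g_v|\le3\|w\|$ for $s\le\sigma^2/2$, and $|g_v|\le n^{o(1)}\|w\|$ always.

*Case $s\le\tau$.* The fields $w(\cdot,t)$ are $n^{o(1)}$-Lipschitz. Apply Lemma C.1 to a grid of mesh $n^{-2}$ in $\mathcal B(0,2R)\times\{t\}$. This gives a deterministic net with logarithmic size at most $CK$ and uniform error $n^{-2+o(1)}$.

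Put $Y_v(x_1)=\mathbb E_{X_0}[g_vH]$. Then $|Y_v|\le n^{o(1)}\tau\to0$ and $\mathbb EY_v^2\le9e_t(v)$. For $\theta=\lambda/9$ and large $n$, it follows that $\mathbb E\phi_\theta(Y_v)\le\lambda e_t(v)$. Inequality (11) gives the bound $CK/(\lambda n)+o(1/n)$.

*Case $s>\tau$.* We use a variance calculation familiar from kernel score estimation (for example, Zhang et al., 2024). Write $Y_v(x_1)=\int g_v(x,t)k(x_1,x)\,dx$, where
$$
k(x_1,x)=H\bigl(x_1,(x-tx_1)/s,t\bigr)\varphi_s(x-tx_1).
$$
The kernel vanishes for $x\notin T_t$. Cauchy–Schwarz gives $|\nu_t(v)|^2\le\|g_v(\cdot,t)\|^2_{L^2(\pi_t)}Q_t$, where
$$
Q_t=\int_{T_t}\frac{|(P_n-P)k(\cdot,x)|^2}{p_t(x)}\,dx .
$$
Since $\varphi_s\le s^{-D}$,
$$
\mathbb EQ_t\le\frac1{ns^D}\int_{T_t}\mathbb E[H^2\mid X_t=x]\,dx .
$$
For $s\le\sigma^2/2$, this is at most $CV/(ns^D)=CK(\tau/s)^D/n$. For larger $s$, it is at most $n^{-1+o(1)}$. Young's inequality finishes both ranges.

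Finally, $\int_0^1\min\{1,(\tau/s)^D\}\,ds\le2\tau$ because $D\ge2$. ∎

## Appendix D. Proof for Distributional Convergence

*Proof of Theorem 5.1.* For the upper bound, start the true and learned flows at the same point, as in Theorem 5.2 of Hao and Ji. Their mean squared distance $y(t)$ satisfies $y'\le(1+2\gamma_x)y+\|(\widehat v-v^*)(\cdot,t)\|^2_{L^2(\pi_t)}$. Hence $\sup_tW_2^2\le C\mathcal E(\widehat v)$, and Theorem 4.2 applies.

For the lower bound, write $w=\widehat v-v^*$. All events below are uniform over the minimizers.

**Step 1: Localization in time.** Theorem 3.1 gives $P_n\langle w,\varrho\rangle\ge c_*r_\infty/2$. Let $0\le\chi\le1$ be smooth, equal to one on $[\epsilon,1/\epsilon]$, and supported in $[\epsilon/2,2/\epsilon]$.

Apply Lemma C.2 with $H=(1-\chi(s/\tau))\varrho_l\mathbf 1_\Omega/2$, $I=[0,1]\setminus[\epsilon\tau,\tau/\epsilon]$ and $\lambda=\sqrt\epsilon$. The integral in that lemma is at most $2\epsilon\tau$. By (7) and $\mathbb E[\varrho\mid X_t]=0$, the quantity $|P_n[(1-\chi)\langle w,\varrho\rangle]|$ is at most $C\sqrt\epsilon\,\mathcal E(\widehat v)$ plus a variable of mean at most $C\sqrt\epsilon\,r_\infty$. By Theorem 4.2, we can fix $\epsilon=\epsilon(\delta)$ so that
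$$
P_n\bigl[\chi(s/\tau)\langle w,\varrho\rangle\bigr]\ge c_*r_\infty/4 \tag{14}
$$
with probability at least $1-\delta/3$.

**Step 2: A test function.** Let $\chi_0$ be a smooth cutoff, equal to one on $\mathcal B(0,2)$ and zero outside $\mathcal B(0,3)$. Define
$$
\kappa_i(x,t)=\frac{\varphi_s(x-tX_{1,i})}{p_t(x)},\qquad
\Psi(x,t)=\chi(s/\tau)\,\chi_0(x/R)\,\frac st\cdot\frac1n\sum_{i=1}^n(\kappa_i-1).
$$
By (1), without the factor $\chi_0$ the integral $\iint\langle w,\nabla\Psi\rangle\,d\pi_t\,dt$ would equal the left side of (14). The cutoff changes the integrand only where $\|x\|>2R$. By (7), the change is bounded uniformly in $w$ by a variable of mean $o(1/n)$.

Put $\Phi=\partial_t\Psi+\langle\widehat v,\nabla\Psi\rangle$. The function $\Psi$ has compact support in $\mathbb R^D\times(0,1)$. The continuity equations for $\pi_t$ and $\widehat\pi_t$ therefore give, outside a further event of vanishing probability,
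$$
\int_0^1\!\!\int\Phi\,d(\pi_t-\widehat\pi_t)\,dt=\int_0^1\!\!\int\langle w,\nabla\Psi\rangle\,d\pi_t\,dt\ge c_*r_\infty/8. \tag{15}
$$

**Step 3: Comparison with $W_2$.** We have $a_t=q_t'/(2q_t)$ and $(t/\sqrt{q_t})'=b_t/\sqrt{q_t}$. Clipping therefore implies $\|\widehat Z_t-\sqrt{q_t}\widehat Z_0\|\le2$. The inverse flow is $C$-Lipschitz. Thus the densities of both $\pi_t$ and $\widehat\pi_t$ are bounded by the log-concave function
$$
\Gamma_t(x)=C\exp\{-(\|x\|-2)_+^2/(2q_t)\}.
$$

Let $T$ be the optimal map from $\pi_t$ to $\widehat\pi_t$, and put $T_u=(1-u)\mathrm{id}+uT$. By the Jacobian equation (McCann, 1997) and concavity of $\log\det$, the density of $(T_u)_\#\pi_t$ at $T_u(x)$ is at most
$$
\Gamma_t(x)^{1-u}\Gamma_t(Tx)^u\le\Gamma_t(T_ux).
$$
As in Loeper (2006), differentiate along $T_u$ and apply Cauchy–Schwarz. Mollification extends the resulting inequality to the Lipschitz function $\Phi(\cdot,t)$:
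$$
\Bigl|\int\Phi\,d(\pi_t-\widehat\pi_t)\Bigr|\le W_2(\pi_t,\widehat\pi_t)\Bigl(\int\|\nabla\Phi\|^2\Gamma_t\,dx\Bigr)^{1/2}
\le e^{CR}\,W_2(\pi_t,\widehat\pi_t)\,\|\nabla\Phi\|_{L^2(\pi_t)} . \tag{16}
$$
The last step uses $\Gamma_t\le e^{CR}p_t$ on $\mathcal B(0,3R)$.

**Step 4: Size of the test function.** Let $\Psi_*$ be the sum of the absolute values of the derivatives of $\Psi$ in $(x,t)$ of order at most two. Since $\widehat v$ is $C$-Lipschitz in $x$ and bounded by $CR$ on $\mathcal B(0,3R)$, we have $\|\nabla\Phi\|\le CR\,\Psi_*$.

On the support of the cutoffs, $s$ is comparable to $\tau$, with constants depending on $\epsilon$. Put $x_0=(x-tX_{1,i})/s$, so that $\|X_{1,i}\|\le C(R+\|x_0\|)$. Direct differentiation gives
$$
|\partial^{\mathbf k}\kappa_i|\le R^C\tau^{-|\mathbf k|}(1+\|x_0\|)^C\kappa_i,\qquad |\mathbf k|\le2 .
$$
Since $(1+\|x_0\|)^{2C}\varphi_s(sx_0)\le C's^{-D}$, it follows that
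$$
\mathbb E|\partial^{\mathbf k}\kappa_i|^2\le R^C\tau^{-2|\mathbf k|-D}/p_t(x).
$$
Each derivative of $\Psi$ is an average of $n$ independent centered terms, because $\mathbb E\kappa_i\equiv1$. Taking the factor $s/t$ into account, and using $\tau^{-D}\le K$, we get
$$
\mathbb E\|\Psi_*(\cdot,t)\|^2_{L^2(\pi_t)}\le R^C\tau^{-2}K/n .
$$
The time window has length $O(\tau)$. By Markov's inequality, with probability tending to one,
$$
\int_0^1\|\nabla\Phi\|_{L^2(\pi_t)}\,dt\le e^{R}\sqrt{K/n}.
$$
Combining this with (15), (16) and $r_\infty=\tau K/n$ gives
$$
\sup_tW_2(\pi_t,\widehat\pi_t)\ge e^{-CR}\tau\sqrt{K/n}.
$$
Since $\tau\ge K^{-1/D}$ for a fixed target and large $n$, squaring proves the lower bound. ∎
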